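\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Fbb}{\mathbb{F}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Sp}{Sp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Exact Orders in Multiterminal Source Coding:\\
Every Semigroup of Positive Integers Occurs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The achievable region of a multiterminal source coding problem with one decoder is the closure of a union of $n$th order regions of Berger--Tung type. Call $n$ an \emph{exact order} if the $n$th order region, with time sharing, is already the whole achievable region. We determine the possible sets of exact orders for lossless coding of one finite-alphabet memoryless source with two helpers. They are precisely the sets of positive integers that are closed under addition. For example, one problem on sixteen symbols has the even numbers as its exact orders. Whether an exact order exists is undecidable, and the least one has no computable bound, even among sources whose achievable region is an explicit polyhedron with two vertices. The proofs use sources of K\"orner--Marton type over finite groups. We show that test channels meeting the cut-set bound must come from a subgroup, and that these subgroups can simulate Wang tiles. Over the additive group of a finite field, we also find the gap between the $n$th order region and the achievable region up to $O(1/n)$. The results on exact orders carry over to two-encoder estimation and rate-distortion problems at zero distortion.
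\end{abstract}

\section{Introduction}
\label{sec:intro}

Jana \cite{Jana} described the achievable regions of twelve source coding problems with separate encoders and one decoder by a common formula, $\Acal=\overline{\bigcup_n\Acal_n^*}$. Here $\Acal_n^*$ is an inner bound of Berger--Tung type \cite{Berger,Tung} applied to blocks of $n$ letters. Descriptions of this kind for lossless networks go back to Csisz\'ar and K\"orner \cite{CK}. Jana calls his description one of infinite order, and closes by suggesting that descriptions of higher order may take the place of the customary first order ones elsewhere too. This leaves a question. Is there anything between order one and infinite order? More precisely, for which $n$ can the convex hull of $\Acal_n^*$ be all of $\Acal$?

The first order suffices in the problems of Slepian--Wolf \cite{SW}, Wyner \cite{Wyner}, Ahlswede--K\"orner \cite{AK} and Berger--Yeung \cite{BY}. K\"orner and Marton \cite{KM} showed that it can fail with two helpers, and Krithivasan and Pradhan \cite{KP} extended their coding method to abelian groups. Wagner, Kelly and Altu\u{g} \cite{WKA} showed that it can fail for two lossy sources, and Shirani and Pradhan \cite{SP} improved on it using quantizers of finite length. These failures leave open whether the gains stop at some later order. We know of no earlier problem whose least exact order was shown to be finite and greater than one.

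In this paper we answer the question for lossless coding with two helpers. The exact orders are closed under addition, and we show that there is no other restriction. We obtain this from a single theorem: for any set of Wang tiles that tiles the plane, the sizes of its finite tilings are the exact orders of some source. It also follows that the existence of an exact order is undecidable. The achievable region of each of these sources is simply the cut-set region, so the difficulty lies entirely in the hierarchy $\{\Acal_n^*\}$.

The closest precedents are in network coding. Das and Rai \cite{DR} constructed networks that are vector linearly solvable exactly in the dimensions divisible by a given integer. K\"uhne and Yashfe \cite{KY} proved undecidability for linear representations by encoding matrix equations in subspaces. Li proved undecidability for general network codes \cite{Li2}, having earlier used periodic tilings for networks with some alphabets fixed \cite{Li1}. We borrow the use of matrix equations and of periodic tilings. Those results concern solvability at one rate point, and place each constraint in a new part of a growing network. Here there are always two helpers and one decoder, the test channels are arbitrary, and the whole region is matched. All constraints must therefore be carried by the source distribution.

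We pose the problem in Sec.~\ref{sec:prob} and state the results in Sec.~\ref{sec:results}. Sec.~\ref{sec:coset} establishes a principle that converts optimal test channels into subgroups, and Sec.~\ref{sec:proof} uses it to prove the main theorem. Sec.~\ref{sec:est} gives an application to estimation, and Sec.~\ref{sec:concl} lists some open cases. Two theorems on abelian sources are proved in the appendices.

\section{The Two-Helper Problem}
\label{sec:prob}

\subsection{Notation}

All alphabets and groups are finite, and logarithms are to base two. We write $I_n=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$, and denote the convex hull by $\conv$. A block of $n$ i.i.d.\ copies of $X$ is denoted by $X^n$. A square matrix is \emph{monomial} if every row and every column has exactly one nonzero entry.

\subsection{Exact Orders}

Draw i.i.d.\ copies of $(X,W_1,W_2)\sim p(x,w_1,w_2)$. Three separate encoders describe $X^n$, $W_1^n$ and $W_2^n$ at rates $R_0$, $R_1$ and $R_2$. The decoder must recover $X^n$. The triple $(R_0,R_1,R_2)$ belongs to $\Acal$ if, for every $\epsilon>0$, some code has rates at most $R_j+\epsilon$ and block error probability at most $\epsilon$. The set $\Acal$ is closed and convex. This is problem `LP' of \cite{Jana} with one source and two helpers.

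The triple belongs to $\Acal_n^*$ if there are test channels $r_1(z_1|w_1^n)$ and $r_2(z_2|w_2^n)$ such that
\begin{gather}
H(X^n|Z_1,Z_2)\le nR_0,\label{eq:R0}\\
I(W_1^n;Z_1|Z_2)\le nR_1,\qquad I(W_2^n;Z_2|Z_1)\le nR_2,\label{eq:R12}\\
I(W_1^n,W_2^n;Z_1,Z_2)\le n(R_1+R_2),\label{eq:sum}
\end{gather}
under the joint distribution $p(x^n,w_1^n,w_2^n)\,r_1(z_1|w_1^n)\,r_2(z_2|w_2^n)$. Theorem 3.1 of \cite{Jana} states that $\Acal=\overline{\bigcup_n\Acal_n^*}$. We need only the direct half, $\Acal_n^*\subseteq\Acal$. Define the set of \emph{exact orders} by
\[
\Ncal=\{n\ge1:\ \conv\Acal_n^*=\Acal\}.
\]
The convex hull supplies the usual time sharing, so an order is never inexact merely for lack of convexity.

\begin{lemma}
\label{le:add}
For every source, $\Ncal$ is closed under addition.
\end{lemma}

\begin{proof}
Let $\lambda=n/(n+m)$. If test channels are applied independently to blocks of lengths $n$ and $m$, the left sides of (\ref{eq:R0})--(\ref{eq:sum}) add. Hence $\lambda\Acal_n^*+(1-\lambda)\Acal_m^*\subseteq\Acal_{n+m}^*$. For $n,m\in\Ncal$, the convex hull of the left side is $\lambda\Acal+(1-\lambda)\Acal=\Acal$.
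\end{proof}

\subsection{Group Sources}

Let $G$ be a group, and let $X$ be a $G$-valued random variable whose support $E$ contains the identity and generates $G$. Let $W_1$ be uniform on $G$ and independent of $X$, and put
\[
W_2=XW_1 .
\]
We call $(X,W_1,W_2)$ a \emph{group source}. It is \emph{uniform} if $X$ is uniform on $E$. The case $G=\Zbb_2$ is the source of K\"orner and Marton.

Write $h=H(X)$. Each $W_j$ alone is independent of $X$. Revealing one helper's block to the decoder and applying Fano's inequality therefore gives the cut-set bound
\begin{equation}
\label{eq:O}
\Acal\subseteq\Ocal=\{(R_0,R_1,R_2)\in\Rbb_+^3:\ R_0+R_1\ge h,\ R_0+R_2\ge h\}.
\end{equation}
The extreme points of $\Ocal$ are $(h,0,0)$ and $(0,h,h)$, and $\Ocal$ consists of the triples that dominate a convex combination of them. Every $\Acal_n^*$ contains $(h,0,0)$ and is closed under increasing the rates.

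\subsection{Tile Systems}

A \emph{tile system} $\Tcal$ is a finite set $C$ with two relations $\Rcal_1,\Rcal_2\subseteq C\times C$. A set of Wang tiles gives a tile system through its horizontal and vertical matching rules. The system \emph{tiles the plane} if some $c:\Zbb^2\to C$ satisfies $(c(u),c(u+e_j))\in\Rcal_j$ for all $u$ and $j=1,2$, where $e_1,e_2$ are the unit vectors.

A \emph{finite tiling of size} $n$ consists of commuting permutations $\sigma_1,\sigma_2$ of $I_n$ and a map $c:I_n\to C$ such that
\[
(c(i),c(\sigma_j(i)))\in\Rcal_j,\qquad i\in I_n,\ j=1,2.
\]
In other words, it is a disjoint union of tiled tori of total area $n$. Let $\Sp(\Tcal)$ be the set of sizes of finite tilings. It is nonempty exactly when $\Tcal$ has a doubly periodic tiling of the plane. We use two classical facts.
\begin{enumerate}
\item Some tile system $\Tcal_0$ tiles the plane and has $\Sp(\Tcal_0)=\emptyset$ (R.~Berger \cite{RBerger}).
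\item No algorithm decides from $\Tcal$ whether $\Sp(\Tcal)=\emptyset$ (Gurevich and Koryakov \cite{GK}).
\end{enumerate}

\section{Order Theorem}
\label{sec:results}

We first give the general statement and then specialize it.

\begin{theorem}
\label{th:main}
There is an algorithm that assigns a uniform group source to each tile system $\Tcal$ so that, whenever $\Tcal$ tiles the plane,
\[
\Acal=\Ocal\qquad\text{and}\qquad\Ncal=\Sp(\Tcal).
\]
\end{theorem}

\subsection{Possible Sets of Exact Orders}

\begin{corollary}
\label{cor:semi}
A set $S$ of positive integers is the set of exact orders of some two-helper problem if and only if $S$ is closed under addition. The source can be taken to be a uniform group source with $\Acal=\Ocal$.
\end{corollary}

\begin{proof}
Necessity is Lemma \ref{le:add}. For $S=\emptyset$, apply Theorem \ref{th:main} to $\Tcal_0$. Otherwise $S$ has a finite generating set $J$: take its least member in each residue class modulo $\min S$ that it meets. Let $C=\{(k,i):k\in J,\ i\in\Zbb_k\}$. Let $\Rcal_1$ consist of the pairs $((k,i),(k,i+1))$, and let $\Rcal_2$ be equality.

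In a finite tiling, the length of each cycle of $\sigma_1$ is a multiple of a member of $J$, so the size lies in $S$. Conversely, cycles with lengths in $J$, with $\sigma_2$ the identity, give finite tilings of every size in $S$. Thus $\Sp(\Tcal)=S$. In particular $\Tcal$ tiles the plane, and Theorem \ref{th:main} applies.
\end{proof}

For instance, some problem is exact at the orders $3,5,6,8,9,10,\dots$ and inexact at $1,2,4,7$. Two helpers are the fewest possible, because with one source and one helper the first order is always exact \cite{Wyner,AK}.

\subsection{Existence of an Exact Order}

\begin{corollary}
\label{cor:undec}
Consider the uniform group sources with $\Acal=\Ocal$, each given by $E$ and the multiplication table of $G$. No algorithm decides for all of them whether $\Ncal\ne\emptyset$. No computable function of $|G|$ bounds $\min\Ncal$ for all of them that have $\Ncal\ne\emptyset$.
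\end{corollary}

\begin{proof}
Given $\Tcal$, form its disjoint union with $\Tcal_0$, allowing no adjacency between the two parts. The union tiles the plane. Each torus in a finite tiling uses only one part, which cannot be $\Tcal_0$. Theorem \ref{th:main} therefore produces a source with $\Acal=\Ocal$ and $\Ncal=\Sp(\Tcal)$, and the first claim follows from \cite{GK}. A computable bound would let us decide whether $\Sp(\Tcal)=\emptyset$ by searching for finite tilings up to that size.
\end{proof}

\subsection{Abelian Sources}

The groups in Theorem \ref{th:main} are large and nonabelian. A prescribed least order can be obtained much more simply.

\begin{theorem}
\label{th:cyclic}
Let $k\ge1$ and $G=\Zbb_{4^k}$, and let $X$ be uniform on $E=\{0,\,1,\,2^k,\,2^k+1\}$. This group source has $\Acal=\Ocal$ and $\Ncal=\{k,2k,3k,\dots\}$.
\end{theorem}

For $k=2$, the helpers observe residues modulo $16$ whose difference is uniform on $\{0,1,4,5\}$. Helper $j$ attains the cut-set bound by sending $W_j(1)+2W_j(2)$ modulo $16$. No test channels on an odd number of letters do as well.

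For the classical K\"orner--Marton sources we can say how quickly the regions converge. Let
\[
\delta_n=\inf\{\delta\ge0:\ \Acal+(\delta,\delta,\delta)\subseteq\conv\Acal_n^*\}.
\]
Let $\kappa\approx0.183$ be the unique solution of $\kappa=\Ex(N-3\kappa)^+$, where $N$ is standard normal.

\begin{theorem}
\label{th:rate}
Fix a group source on $G=\Fbb_q^d$, with $q$ prime, and let $V$ be the variance of $\log p(X)$. Then $\Acal=\Ocal$ and
\[
\delta_n=\kappa\sqrt{V/n}+O(1/n).
\]
If $V>0$, then $\Ncal=\emptyset$.
\end{theorem}

The equality $\Acal=\Ocal$ here is the theorem of K\"orner and Marton, whose argument works over any finite field. Theorems \ref{th:cyclic} and \ref{th:rate} are proved in Appendices \ref{app:cyclic} and \ref{app:rate}. Like Theorem \ref{th:main}, they use the principle that we take up next.

\section{Coset Principle}
\label{sec:coset}

\subsection{Statement}

Let $F$ be a subset of a group $\Gamma$. A subgroup $\Lambda$ \emph{separates} $F$ if
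\[
x^{-1}x'\notin g\Lambda g^{-1}\qquad\text{for all $g\in\Gamma$ and all distinct $x,x'\in F$}.
\]
Equivalently, $x\mapsto xg\Lambda$ is injective on $F$ for each $g$. This forces $[\Gamma:\Lambda]\ge|F|$, and we say that $\Lambda$ separates $F$ \emph{sharply} if equality holds. This is the classical notion of a set acting sharply transitively on cosets. For abelian $\Gamma$, it means that the translates of $F$ by $\Lambda$ tile $\Gamma$. For any $E\subseteq G$, put
\[
\Scal(G,E)=\{n\ge1:\ \text{some subgroup of $G^n$ sharply separates $E^n$}\}.
\]

\begin{theorem}
\label{th:coset}
Fix a group source and $n\ge1$. If a subgroup of $G^n$ of index $2^{n\rho}$ separates $E^n$, then $(0,\rho,\rho)\in\Acal_n^*$. Further, the following are equivalent.
\begin{enumerate}
\item[(i)] $\conv\Acal_n^*=\Ocal$.
\item[(ii)] $(0,h,h)\in\Acal_n^*$.
\item[(iii)] Some test channels satisfy $H(X^n|Z_1,Z_2)=0$ and $I(W_1^n,W_2^n;Z_1,Z_2)\le2nh$.
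\item[(iv)] $X$ is uniform on $E$ and $n\in\Scal(G,E)$.
\end{enumerate}
\end{theorem}

For a group source with $\Acal=\Ocal$, condition (ii) shows that an exact order attains both vertices of $\Acal$ without time sharing. It also shows that $\Acal=\conv\bigcup_n\Acal_n^*$ if and only if $\Ncal\ne\emptyset$. By Corollary \ref{cor:undec}, it is thus undecidable whether the closure in Jana's formula can be replaced by a convex hull.

\subsection{Necessary Ingredients}

\begin{lemma}
\label{le:info}
For a group source and any test channels,
\begin{align}
I(W_1^n,W_2^n;Z_1,Z_2)&\ge I(W_1^n;Z_1)+nh-H(X^n|Z_1,Z_2),\label{eq:a}\\
I(W_1^n;Z_1)&=I(W_2^n;Z_1)+nh-H(X^n|Z_1,W_2^n),\label{eq:b}\\
H(X^n|Z_1,W_2^n)&\le H(X^n|Z_1,Z_2).\label{eq:c}
\end{align}
The same relations hold with the helpers interchanged.
\end{lemma}

\begin{proof}
We have $I(W_1^n,W_2^n;Z_1)=I(W_1^n;Z_1)$. Since $X^n$ is a function of $(W_1^n,W_2^n)$ and is independent of $Z_1$,
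\[
I(W_1^n,W_2^n;Z_2|Z_1)\ge I(X^n;Z_2|Z_1)=nh-H(X^n|Z_1,Z_2).
\]
Adding gives (\ref{eq:a}). The pairs $(W_1^n,W_2^n)$ and $(W_2^n,X^n)$ determine each other, so $I(W_1^n;Z_1)=I(W_2^n,X^n;Z_1)$. The chain rule and the independence of $X^n$ and $W_2^n$ give (\ref{eq:b}). Finally, $Z_2$ is independent of $(X^n,Z_1)$ given $W_2^n$. Hence the left side of (\ref{eq:c}) equals $H(X^n|Z_1,Z_2,W_2^n)$.
\end{proof}

The proof of Theorem \ref{th:coset} relies on $E$ generating $G$. The next lemma lets us ignore this requirement when we construct examples.

\begin{lemma}
\label{le:gen}
Let $E\subseteq G$ contain the identity. Choose a prime $\ell>|G|$ and a surjection $c\mapsto g_c$ from $\Zbb_\ell$ onto $G$ with $g_0=1$. Put
\[
G^+=G\times\Zbb_\ell,\qquad E^+=\{(g_cx,c):\ x\in E,\ c\in\Zbb_\ell\}.
\]
Then $E^+$ has $\ell|E|$ elements, contains the identity and generates $G^+$. A subgroup $\Lambda$ of $G^n$ separates $E^n$ if and only if $\Lambda\times\{0\}$ separates $(E^+)^n$. Moreover, $\Scal(G^+,E^+)=\Scal(G,E)$.
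\end{lemma}

\begin{proof}
In a direct product of two groups of coprime orders, every subgroup is the product of its projections. Both projections of $E^+$ are onto, so $E^+$ generates $G^+$.

Take two members $(g_cx,c)$ and $(g_{c'}x',c')$ of $(E^+)^n$, where $c,c'\in\Zbb_\ell^n$ and $g_c$ is formed letterwise. Then $(g_cx,c)^{-1}(g_{c'}x',c')$ lies in a conjugate of $\Lambda\times\{0\}$ exactly when $c=c'$ and $x^{-1}x'$ lies in a conjugate of $\Lambda$. This proves the claim about separation. Lastly, a subgroup of $G^n\times\Zbb_\ell^n$ of index $\ell^n|E|^n$ must have the form $\Lambda\times\{0\}$ with $[G^n:\Lambda]=|E|^n$, because $\ell$ does not divide $|G|$.
\end{proof}

\subsection{Proof of Theorem \ref{th:coset}}

Let $\Lambda$ have index $2^{n\rho}$ and separate $E^n$. Take $Z_j$ to be the coset $W_j^n\Lambda$. Then $Z_2=X^nZ_1$, so $(Z_1,Z_2)$ determines $X^n$. Since $H(Z_j)\le n\rho$, we get $(0,\rho,\rho)\in\Acal_n^*$. In particular, (iv) implies (ii).

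Conditions (i) and (ii) are equivalent by the description of $\Ocal$ after (\ref{eq:O}), since an extreme point of $\Ocal$ that lies in $\conv\Acal_n^*$ must lie in $\Acal_n^*$. Condition (ii) implies (iii) by (\ref{eq:R0}) and (\ref{eq:sum}).

It remains to derive (iv) from (iii). Under (iii), Lemma \ref{le:info} gives
\begin{equation}
\label{eq:zero}
H(X^n|Z_1,W_2^n)=H(X^n|Z_2,W_1^n)=I(W_2^n;Z_1)=I(W_1^n;Z_2)=0.
\end{equation}
Write $\Gamma=G^n$ and $F=E^n$, and let $p$ denote the distribution of $X^n$. Discard the values of $Z_1$ and $Z_2$ that have probability zero. Define the supports
\[
A_z=\{w\in\Gamma:r_1(z|w)>0\},\qquad B_{z'}=\{w\in\Gamma:r_2(z'|w)>0\}.
\]
Each of these two families covers $\Gamma$.

\emph{Step 1: the supports tile $\Gamma$.} For every $z$ and every $w'\in\Gamma$,
\[
\Pr\{X^n=x,\,Z_1=z\mid W_2^n=w'\}=p(x)\,r_1(z|x^{-1}w').
\]
By (\ref{eq:zero}), this is nonzero for at most one $x$, and its sum over $x$ is $\Pr\{Z_1=z\}>0$. So exactly one $x\in F$ has $w'\in xA_z$, and that term equals $\Pr\{Z_1=z\}$. Thus the sets $xA_z$, $x\in F$, partition $\Gamma$. By the same argument, so do the sets $x^{-1}B_{z'}$. In particular, $|A_z|=|B_{z'}|=|\Gamma|/|F|$.

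Now fix $w\in A_z$ and put $w'=xw$. We get $p(x)=\Pr\{Z_1=z\}/r_1(z|w)$ for every $x\in F$. Hence $X$ is uniform on $E$.

\emph{Step 2: the supports are translates of one another.} Fix $z$ and $z'$. For $w'\in B_{z'}$, let $x\in F$ be the element with $w'\in xA_z$. The event $(X^n,Z_1,Z_2)=(x,z,z')$ has positive probability. Since $H(X^n|Z_1,Z_2)=0$, the element $x$ does not depend on $w'$. Therefore $B_{z'}\subseteq xA_z$, and the two sets are equal because they have the same size.

\emph{Step 3: the supports are cosets.} Let $\Pcal$ be the family of distinct sets $B_{z'}$. It covers $\Gamma$, so Steps 1 and 2 give
\begin{equation}
\label{eq:P}
\Pcal=\{xA_z:x\in F\}\qquad\text{for every }z.
\end{equation}
Thus $\Pcal$ is a partition. It contains every $A_z$, because $1\in F$. As the sets $A_z$ cover $\Gamma$, every member of $\Pcal$ is some $A_z$. By (\ref{eq:P}), left multiplication by any member of $F$ preserves $\Pcal$. The set $F$ generates $\Gamma$, since $E$ contains the identity and generates $G$. Hence $\Pcal$ is invariant under all left multiplications, and so consists of the left cosets of a subgroup $\Lambda$. By Step 1, $x\mapsto xg\Lambda$ is a bijection from $F$ onto $\Pcal$ for every $g$. That is, $\Lambda$ sharply separates $F$. \qed

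\section{Proof of Theorem \ref{th:main}}
\label{sec:proof}

We pass from tilings to matrix equations, from these to subspaces, and from subspaces to subgroups. The resulting source is defined in Sec.~\ref{sec:source}. The two inclusions between $\Ncal$ and $\Sp(\Tcal)$ are shown in Secs.~\ref{sec:inner} and \ref{sec:outer}.

\subsection{From Tilings to Matrices}

Choose a prime $q\ge|C|+2$ and identify $C$ with a subset of $\Fbb_q\setminus\{0,-1\}$. For $j=1,2$, choose a polynomial $f_j$ in two variables whose zero set in $\Fbb_q^2$ is $\Rcal_j$. Consider the following equations in \emph{monomial} $n\times n$ matrices $P_1,P_2,D,D',D_1,D_2$ over $\Fbb_q$:
\begin{equation}
\label{eq:sys}
P_1P_2=P_2P_1,\qquad D'=D+\Id,\qquad DP_j=P_jD_j,\qquad f_j(D,D_j)=0\qquad(j=1,2).
\end{equation}
Here each term of $f_j$ is written with the powers of $D$ first.

Products of monomial matrices are monomial, so we may name each product by a new unknown. This turns (\ref{eq:sys}) into an equivalent system in monomial unknowns $U_1,\dots,U_a$ and the constant $U_0=\Id$. It consists of \emph{product equations} $U_l=U_jU_k$ and three \emph{linear equations} $\sum_jc_jU_j=0$, which come from $D'=D+\Id$ and from $f_1,f_2$. The system does not depend on $n$.

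An \emph{assignment of size} $n$ is a choice of monomial $n\times n$ matrices that satisfies all the product equations. Its \emph{defect} is the sum of the ranks of the left sides of the linear equations.

\begin{lemma}
\label{le:matrix}
An assignment of size $n$ and defect zero exists if and only if $n\in\Sp(\Tcal)$. If $\Tcal$ tiles the plane, then for every $m\ge1$ there is an assignment of size $m^2$ and defect at most $2m$.
\end{lemma}

\begin{proof}
Suppose (\ref{eq:sys}) holds. If a column of $D$ had its nonzero entry off the diagonal, that column of $D+\Id$ would have two nonzero entries. So $D$ is diagonal, with entries $c(i)$, say. Let $P_j$ send the $i$th basis vector to a multiple of the $\sigma_j(i)$th. Then $\sigma_1$ and $\sigma_2$ commute, and $D_j=P_j^{-1}DP_j$ is diagonal with entries $c(\sigma_j(i))$. The last equation in (\ref{eq:sys}) says that $(c(i),c(\sigma_j(i)))\in\Rcal_j$ for all $i$. This is a finite tiling.

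Conversely, any commuting $\sigma_1,\sigma_2$ and any $c:I_n\to C$ give permutation matrices $P_j$ and diagonal matrices $D,D',D_j$ by these formulas. They are monomial because $0,-1\notin C$. They define an assignment whose defect is the number of pairs $(i,j)$ with $(c(i),c(\sigma_j(i)))\notin\Rcal_j$. A finite tiling gives defect zero. For the last claim, wrap an $m\times m$ square of a tiling of the plane into a torus. Only the $2m$ pairs across the seams can be violated.
\end{proof}

\subsection{From Matrices to Subspaces}

Let $T=\Fbb_q^{2a+2}$, with coordinates $y_0,\dots,y_a,y_0',\dots,y_a'$. Let $E_T$ be the subspace $y_0=y_0'=0$. For a linear form $\chi$ on $T$ and $t=(t_1,\dots,t_n)\in T^n$, let $\chi(t)$ be the column vector with entries $\chi(t_i)$. A subspace $L$ of $T^n$ \emph{matches} a pair $(\chi,\chi')$ of linear forms if there is a monomial matrix $\Pi$ with
\[
\chi'(t)=\Pi\,\chi(t)\qquad\text{for all }t\in L.
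\]
Call $L$ \emph{admissible} if $L\cap E_T^n=\{0\}$ and $L$ matches all of the following pairs:
\begin{align}
&(y_0,\,y_j),\quad(y_0',\,y_j'),\quad(y_0+y_0',\,y_j+y_j')&&\text{for each }j\in I_a,\label{eq:p1}\\
&(y_k+y_0',\ y_l+y_j')&&\text{for each equation }U_l=U_jU_k,\label{eq:p2}\\
&\textstyle(0,\ \sum_jc_jy_j)&&\textstyle\text{for each equation }\sum_jc_jU_j=0.\label{eq:p3}
\end{align}

\begin{lemma}
\label{le:sub}
An assignment of size $n$ and defect $b$ yields an admissible subspace of $T^n$ of dimension at least $2n-b$. An admissible subspace of $T^n$ of dimension $2n$ yields an assignment of size $n$ and defect zero.
\end{lemma}

\begin{proof}
We abbreviate the vector $y_j(t)\in\Fbb_q^n$ to $y_j$, and likewise for $y_j'$. Given an assignment, define $L$ by $y_j=U_jy_0$ and $y_j'=U_jy_0'$. Here $y_0'$ is arbitrary, and $y_0$ ranges over the common kernel of the left sides of the linear equations. Then $\dim L\ge2n-b$ and $L\cap E_T^n=\{0\}$. The pairs (\ref{eq:p1}) and (\ref{eq:p2}) are matched by $\Pi=U_j$. The pairs (\ref{eq:p3}) are matched because both sides vanish on $L$.

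Conversely, let $L$ be admissible of dimension $2n$. Then $(y_0,y_0')$ maps $L$ bijectively onto $\Fbb_q^{2n}$. The first two pairs in (\ref{eq:p1}) give monomial matrices with $y_j=U_jy_0$ and $y_j'=U_j'y_0'$ on $L$. The third gives $U_jy_0+U_j'y_0'=\Pi(y_0+y_0')$ for all $y_0,y_0'$, so $U_j'=U_j$. Next, (\ref{eq:p2}) gives
\[
U_ly_0+U_jy_0'=\Pi(U_ky_0+y_0')\qquad\text{for all }y_0,y_0'.
\]
Hence $\Pi=U_j$ and $U_l=U_jU_k$. Finally, (\ref{eq:p3}) gives the linear equations.
\end{proof}

\subsection{Definition of the Source}
\label{sec:source}

Each pair will be enforced by a copy of the following set, with a prime of its own.

\begin{lemma}
\label{le:graph}
Let $p$ be prime and $\nu\ge1$. A subgroup $\Lambda$ of $\Zbb_{p^2}^\nu\times\Zbb_{p^2}^\nu$ sharply separates
\[
F=\{0,1,\dots,p-1\}^\nu\times(p\Zbb_{p^2})^\nu
\]
if and only if it is the graph $\{(v,\Theta v)\}$ of an invertible matrix $\Theta$ over $\Zbb_{p^2}$.
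\end{lemma}

\begin{proof}
Such a graph has index $p^{2\nu}=|F|$. Suppose it contains the difference $(v,v')$ of two members of $F$. Then $\Theta v=v'\equiv0\pmod p$, so $v\equiv0\pmod p$. The entries of $v$ are differences of digits, so $v=0$ and hence $v'=0$.

Conversely, sharp separation gives $|\Lambda|=p^{2\nu}$ and $\Lambda\cap F=\{0\}$. If $(0,v')\in\Lambda$ were nonzero, then $(0,v')$ or $(0,pv')$ would be a nonzero member of $\Lambda\cap F$. So the first projection is injective on $\Lambda$, and bijective by counting. Thus $\Lambda$ is the graph of a matrix $\Theta$. If $\Theta$ were singular modulo $p$, some nonzero $v\in\{0,\dots,p-1\}^\nu$ would give $(v,\Theta v)\in\Lambda\cap F$.
\end{proof}

List the pairs (\ref{eq:p1})--(\ref{eq:p3}) as $(\chi_s,\chi_s')$, with $s$ in a finite index set. By Dirichlet's theorem, choose distinct primes $p_s\equiv1\pmod q$. Choose a unit $\omega_s$ of order $q$ in $\Zbb_{p_s^2}$. Put
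\[
Q_s=\Zbb_{p_s^2}^{\,q-1}\times\Zbb_{p_s^2}^{\,q-1},\qquad
E_s=\{0,\dots,p_s-1\}^{q-1}\times(p_s\Zbb_{p_s^2})^{q-1}.
\]
Label the coordinates in the two factors of $Q_s$ by $v_\lambda$ and $v_\lambda'$, where $\lambda\in\Fbb_q^\times$. Let $t\in T$ act on $Q_s$ by
\begin{equation}
\label{eq:act}
v_\lambda\mapsto\omega_s^{\lambda\chi_s(t)}v_\lambda,\qquad
v_\lambda'\mapsto\omega_s^{\lambda\chi_s'(t)}v_\lambda'.
\end{equation}
With $Q=\prod_sQ_s$ and $E_Q=\prod_sE_s$, define
\[
G=Q\rtimes T,\qquad E=\{t\mu:\ t\in E_T,\ \mu\in E_Q\}.
\]
Each element of $G$ is uniquely a product $t\mu$ with $t\in T$ and $\mu\in Q$. Conjugation by $t\mu$ acts on the abelian normal subgroup $Q$ through (\ref{eq:act}). We keep additive notation inside $T$ and $Q$. The set $E$ contains the identity, and
\begin{equation}
\label{eq:ratio}
|G|/|E|=q^2\prod_sp_s^{2(q-1)}.
\end{equation}

The source assigned to $\Tcal$ is the uniform group source on the pair $(G^+,E^+)$ of Lemma \ref{le:gen}. Every step of its construction is effective, and $h=\log|E^+|$. Below, the coordinates of $Q_s^n$ are $v_{i,\lambda}$ and $v'_{i,\lambda}$, with $(i,\lambda)\in I_n\times\Fbb_q^\times$.

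\subsection{Inner Bound $\Ncal\supseteq\Sp(\Tcal)$ and the Achievable Region}
\label{sec:inner}

\begin{lemma}
\label{le:build}
If $L\subseteq T^n$ is admissible, then some subgroup of $G^n$ of index $|E|^nq^{2n-\dim L}$ separates $E^n$.
\end{lemma}

\begin{proof}
Fix $s$. Since $L$ matches $(\chi_s,\chi_s')$, there are a permutation $\pi$ of $I_n$ and scalars $\gamma_i\in\Fbb_q^\times$ with $\chi_s'(t_i)=\gamma_i\chi_s(t_{\pi(i)})$ for all $t\in L$. Define $\Lambda_s\subseteq Q_s^n$ by the equations
\[
v'_{i,\lambda}=v_{\pi(i),\,\lambda\gamma_i}\qquad\text{for all }(i,\lambda).
\]
This is the graph of a permutation matrix. By (\ref{eq:act}), each $t\in L$ multiplies both sides of each equation by the same unit. So $L$ normalizes $\Lambda_Q=\prod_s\Lambda_s$, and $\Lambda=\Lambda_Q\rtimes L$ is a subgroup. Its index is $|E_Q|^n|T|^n/|L|=|E|^nq^{2n-\dim L}$.

Suppose $t\mu,\,t'\mu'\in E^n$ and $(t\mu)^{-1}t'\mu'\in g\Lambda g^{-1}$. Projecting to the abelian group $T^n$ gives $t'-t\in L\cap E_T^n$, so $t'=t$. Hence
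\[
\mu'-\mu\in g\Lambda g^{-1}\cap Q^n=\prod_sg\Lambda_sg^{-1}.
\]
Conjugation by $g$ multiplies each coordinate of $Q_s^n$ by a unit. So $g\Lambda_sg^{-1}$ is again the graph of an invertible matrix, and it separates $E_s^n$ by Lemma \ref{le:graph}. Thus $\mu'=\mu$.
\end{proof}

Assume now that $\Tcal$ tiles the plane, and let $n=m^2$. By Lemmas \ref{le:matrix}, \ref{le:sub}, \ref{le:build} and \ref{le:gen}, a subgroup of index at most $|E^+|^nq^{2m}$ separates $(E^+)^n$. Theorem \ref{th:coset} gives
\begin{equation}
\label{eq:approach}
\Bigl(0,\ h+\frac{2\log q}{m},\ h+\frac{2\log q}{m}\Bigr)\in\Acal_{m^2}^*.
\end{equation}
Since $\Acal$ is closed, it contains $(0,h,h)$. Hence $\Acal=\Ocal$. Theorem \ref{th:coset} and Lemma \ref{le:gen} now yield
\begin{equation}
\label{eq:NS}
\Ncal=\Scal(G^+,E^+)=\Scal(G,E).
\end{equation}
If $n\in\Sp(\Tcal)$, Lemmas \ref{le:matrix} and \ref{le:sub} give an admissible subspace of dimension $2n$. The subgroup in Lemma \ref{le:build} then separates $E^n$ sharply, so $n\in\Ncal$.

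\subsection{Outer Bound $\Ncal\subseteq\Sp(\Tcal)$}
\label{sec:outer}

Let $n\in\Ncal$. By (\ref{eq:NS}), some subgroup $\Lambda$ of $G^n$ sharply separates $E^n$. Let $L$ be its image in $T^n$, which is a subspace because $q$ is prime. By Lemmas \ref{le:sub} and \ref{le:matrix}, it suffices to show that $L$ is admissible of dimension $2n$.

\emph{Step 1: the dimension of $L$.} Put $\Lambda_s=\Lambda\cap Q_s^n$. The primes $p_s$ are distinct, so $\Lambda_Q=\Lambda\cap Q^n$ equals $\prod_s\Lambda_s$. Therefore
\[
|L|\prod_s|\Lambda_s|=|\Lambda|=(|G|/|E|)^n.
\]
Comparing prime factors with (\ref{eq:ratio}) gives $|L|=q^{2n}$ and $|\Lambda_s|=p_s^{2(q-1)n}$. Since $E_s^n\subseteq E^n$, the subgroup $\Lambda_s$ sharply separates $E_s^n$ in $Q_s^n$. Consequently $Q^n=E_Q^n+\Lambda_Q$. By Lemma \ref{le:graph}, each $\Lambda_s$ is the graph of an invertible matrix $\Theta_s$.

\emph{Step 2: $L\cap E_T^n=\{0\}$.} Let $t$ lie in this intersection. Then $t\mu\in\Lambda$ for some $\mu\in Q^n$. Multiplying on the right by an element of $\Lambda_Q$, we may assume that $\mu\in E_Q^n$. Then $t\mu\in E^n\cap\Lambda$. This set contains only the identity, by separation. Hence $t=0$.

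\emph{Step 3: $L$ matches every pair.} Fix $s$. The subgroup $\Lambda_s$ is normal in $\Lambda$, so it is invariant under the action of $L$. Let $\theta$ be the entry of $\Theta_s$ in row $(i,\lambda)$ and column $(i',\lambda')$. By (\ref{eq:act}), invariance of the graph means that
\[
\omega_s^{\lambda\chi_s'(t_i)}\,\theta=\theta\,\omega_s^{\lambda'\chi_s(t_{i'})}\qquad\text{for all }t\in L.
\]
If $\theta$ is a unit, then $\lambda\chi_s'(t_i)=\lambda'\chi_s(t_{i'})$ on $L$, since $\omega_s$ has order $q$. The determinant of $\Theta_s$ is nonzero modulo $p_s$, so some term in its expansion is a product of units. That term gives a bijection between rows and columns. It shows that the two lists
\[
\bigl(\lambda\chi_s(t_i)\bigr)_{i,\lambda}\qquad\text{and}\qquad\bigl(\lambda\chi_s'(t_i)\bigr)_{i,\lambda}
\]
of linear forms on $L$ agree up to order.

The multiplicity of a nonzero form $\xi$ in the first list is the number of $i$ for which $\chi_s(t_i)$ lies in the class $\Fbb_q^\times\xi$. The same holds for the second list. So each such class contains as many of the $n$ forms $\chi_s(t_i)$ as of the $n$ forms $\chi_s'(t_i)$. The numbers of zero forms then agree as well. Pairing the forms within each class gives a monomial matrix $\Pi$ with $\chi_s'(t)=\Pi\chi_s(t)$ on $L$.

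Thus $L$ is admissible of dimension $2n$, and Theorem \ref{th:main} is proved. \qed

\section{Application to Estimation}
\label{sec:est}

Remove the encoder of $X$, and ask the decoder to estimate $X^n$ with expected Hamming distortion at most $D$ per letter. This is the entropy-constrained estimation problem of \cite[Sec.~6]{Jana} with two observations. Its $n$th order region $\Acal_{n\mathrm E}^*$ consists of the triples $(R_1,R_2,D)$ for which some test channels satisfy (\ref{eq:R12}) and (\ref{eq:sum}), and some estimate $\psi(Z_1,Z_2)$ has distortion at most $D$.

For a group source, $X=W_2W_1^{-1}$. The problem is then also a two-encoder rate-distortion problem, in which a reconstruction $(\hat w_1,\hat w_2)$ costs zero if $\hat w_2\hat w_1^{-1}=w_2w_1^{-1}$ and one otherwise. The set $\conv\Acal_{n\mathrm E}^*$ is its $n$-letter Berger--Tung region.

\begin{theorem}
\label{th:est}
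Take a source from Theorem \ref{th:cyclic}, or from Theorem \ref{th:main} with $\Tcal$ tiling the plane. At $D=0$, the achievable rate pairs are those with $R_1,R_2\ge h$. The section of $\conv\Acal_{n\mathrm E}^*$ at $D=0$ equals this set if and only if $n\in\Ncal$.
\end{theorem}

\begin{proof}
For a code with rate at most $R_1+\epsilon$ at the first encoder and distortion at most $\epsilon$,
\[
nh=H(X^n|W_2^n)\le n(R_1+\epsilon)+H(X^n|\hat X^n).
\]
By Fano's inequality for each letter and concavity, $H(X^n|\hat X^n)/n$ tends to zero with $\epsilon$, uniformly in $n$. So $R_1\ge h$, and similarly $R_2\ge h$. The cosets used in (\ref{eq:approach}) and in Appendix \ref{app:cyclic} give error-free codes with rates tending to $h$. This proves the first claim.

A point of $\Acal_{n\mathrm E}^*$ with $D=0$ has $H(X^n|Z_1,Z_2)=0$, and conversely. So the section of $\Acal_{n\mathrm E}^*$ at $D=0$ is the section of $\Acal_n^*$ at $R_0=0$. The same is true of the convex hulls, because $D$ and $R_0$ are nonnegative. This common section is the whole quadrant $R_1,R_2\ge h$ exactly when $(0,h,h)\in\conv\Acal_n^*$, that is, when $n\in\Ncal$.
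\end{proof}

Hence every additively closed set also occurs as the set of orders at which a two-encoder Berger--Tung bound is tight at zero distortion. Whether there is such an order is again undecidable.

\section{Conclusion}
\label{sec:concl}

With one source and two helpers, the exact orders can be any set of positive integers closed under addition. A description of second or higher order can therefore be the first to give the whole region. On the other hand, no algorithm decides whether any order will do so, even when the region is given in closed form. Three questions remain open. Our distributions contain zeros, and we do not know whether a strictly positive distribution can have a finite least exact order greater than one. Theorem \ref{th:est} concerns zero distortion, and we have no corresponding example for an entire rate-distortion region under a bounded distortion measure. Finally, we do not know whether the existence of an exact order is decidable for abelian group sources.

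\appendix

\section{Proof of Theorem \ref{th:cyclic}}
\label{app:cyclic}

The direct part interleaves binary digits, as in the factorizations of the integers studied by de Bruijn \cite{dB}. Define $\phi:G^k\to G$ by $\phi(x)=\sum_{i=1}^k2^{i-1}x_i$. If $x_i=b_i+2^kb_i'$ with $b_i,b_i'\in\{0,1\}$, then the binary digits of $\phi(x)$ are $b_1,\dots,b_k,b_1',\dots,b_k'$. So $\phi$ maps $E^k$ bijectively onto $G$, and its kernel sharply separates $E^k$. By Theorem \ref{th:coset}, $\conv\Acal_k^*=\Ocal$. Hence $\Acal=\Ocal$, and Lemma \ref{le:add} puts every multiple of $k$ in $\Ncal$.

Conversely, let $n\in\Ncal$. By Theorem \ref{th:coset}, some subgroup $\Lambda$ sharply separates $E^n$. The quotient $A=G^n/\Lambda$ has order $4^n$ and is annihilated by $4^k$. Thus $A\cong\prod_j\Zbb_{2^{a_j}}$, with $1\le a_j\le2k$ and $\sum_ja_j=2n$. The $2^n$ points of $\{0,2^k\}^n\subseteq E^n$ have distinct images, all lying in $2^kA$. Therefore
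\[
n\le\log|2^kA|=\sum_j(a_j-k)^+\le\sum_j\frac{a_j}{2}=n.
\]
For $1\le a\le2k$, the inequality $(a-k)^+\le a/2$ is strict unless $a=2k$. So every $a_j$ equals $2k$, and $k$ divides $n$. \qed

\section{Proof of Theorem \ref{th:rate}}
\label{app:rate}

The argument uses standard information-spectrum and linear hashing estimates; compare the second order analysis of equivocation by Hayashi and Tan \cite{HT}. Put
\[
\imath=-\log p(X^n),\qquad u_n(t)=\Ex(\imath-t)^+,\qquad\sigma=\sqrt{nV}.
\]
The function $u_n$ is convex, nonincreasing and $1$-Lipschitz.

Esseen's mean central limit theorem \cite{Esseen} states that, for i.i.d.\ summands with positive variance and finite third absolute moment, the distribution function of the standardized sum is within $O(n^{-1/2})$ of the normal one in $L^1$. Since $u_n(t)=\int_t^\infty\Pr\{\imath>s\}\,ds$, this gives
\begin{equation}
\label{eq:clt}
u_n(nh+3\kappa\sigma)=\sigma\,\Ex(N-3\kappa)^++O(1)=\kappa\sigma+O(1).
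\end{equation}
If $V=0$, then $\imath=nh$ and (\ref{eq:clt}) is immediate.

\subsection{An Information Inequality}

\begin{lemma}
\label{le:spec}
For all test channels, $H(X^n|Z_1,Z_2)\ge u_n\bigl(I(W_1^n;Z_1)\bigr)-1$.
\end{lemma}

\begin{proof}
Define the random variables
\[
\tau=\log\frac{p(W_1^n|Z_1)}{p(W_1^n)},\qquad
\alpha=\log\frac{p(W_2^n|Z_1)}{p(W_2^n)},\qquad
\beta=-\log p(X^n|W_2^n,Z_1)\ge0.
\]
For blocks with $w_2=xw_1$ we have $p(w_1|z)p(x)=p(w_2|z)p(x|w_2,z)$. Both $W_j^n$ are uniform, so $\imath-\tau=\beta-\alpha$. Hence
\[
(\imath-\tau)^+\le\beta+\log(1+2^{-\alpha}).
\]
Since $\Ex\,2^{-\alpha}\le1$, the last term has mean at most one. Further, $\tau$ is independent of $\imath$, so the mean of the left side is $\Ex\,u_n(\tau)\ge u_n(\Ex\,\tau)$. Now use $\Ex\,\tau=I(W_1^n;Z_1)$, $\Ex\,\beta=H(X^n|Z_1,W_2^n)$ and (\ref{eq:c}).
\end{proof}

\subsection{Upper Bound on $\delta_n$}

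Let $k$ be the least integer such that $t=k\log q$ is at least $nh+3\kappa\sigma$. A uniformly random linear map $\phi:G^n\to\Fbb_q^k$ identifies two given distinct blocks with probability $2^{-t}$. By Jensen's inequality, the average of $H(X^n|\phi(X^n))$ over $\phi$ is at most
\[
\Ex\log(1+2^{\imath-t})\le u_n(t)+1.
\]
Fix a map for which $b=H(X^n|\phi(X^n))$ meets this bound, and take $Z_j=\phi(W_j^n)$. Then $Z_2-Z_1=\phi(X^n)$, and each $Z_j$ is independent of $X^n$. So $H(X^n|Z_1,Z_2)=b$. Since $I(W_1^n;Z_1)\le t$, Lemma \ref{le:spec} gives $b\ge u_n(t)-1$. By (\ref{eq:clt}), $b=\kappa\sigma+O(1)$.

The left sides of (\ref{eq:R12}) both equal $H(\phi(X^n))=nh-b$. The left side of (\ref{eq:sum}) is
\[
H(Z_1,Z_2)\le t+nh-b=2nh+2\kappa\sigma+O(1).
\]
Thus $(\delta,h+\delta,h+\delta)\in\Acal_n^*$ for some $\delta\ge0$ with $n\delta=\kappa\sigma+O(1)$. Since also $(h+\delta,\delta,\delta)\in\Acal_n^*$, we get $\Ocal+(\delta,\delta,\delta)\subseteq\conv\Acal_n^*$. This proves $n\delta_n\le\kappa\sigma+O(1)$. Letting $n\to\infty$ recovers $\Acal=\Ocal$.

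\subsection{Lower Bound on $\delta_n$}

By (\ref{eq:a}), the test channels for any point of $\Acal_n^*$ satisfy $I(W_1^n;Z_1)\le n(R_0+R_1+R_2-h)$. Lemma \ref{le:spec} then gives
\[
nR_0+1\ge u_n\bigl(n(R_0+R_1+R_2-h)\bigr).
\]
This condition defines a convex set, so it holds throughout $\conv\Acal_n^*$. At the point $(\delta,h+\delta,h+\delta)$ it reads $n\delta+1\ge u_n(nh+3n\delta)$. If $n\delta\le\kappa\sigma$, the right side is at least $\kappa\sigma-O(1)$, by monotonicity and (\ref{eq:clt}). So in every case $n\delta\ge\kappa\sigma-O(1)$, and hence $n\delta_n\ge\kappa\sigma-O(1)$.

Finally, if $V>0$ then $X$ is not uniform on its support, and Theorem \ref{th:coset} gives $\Ncal=\emptyset$. \qed

\begin{thebibliography}{99}

\bibitem{Jana} S.~Jana, ``Unified theory of source coding: Part II -- Multiterminal problems,'' arXiv:cs/0508119, 2005.

\bibitem{Berger} T.~Berger, ``Multiterminal source coding,'' in \emph{The Information Theory Approach to Communications}, G.~Longo, Ed., Springer, 1978.

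\bibitem{Tung} S.-Y.~Tung, \emph{Multiterminal Source Coding}, Ph.D. thesis, Cornell University, 1978.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Towards a general theory of source networks,'' \emph{IEEE Trans. Inform. Theory}, vol.~26, 1980.

\bibitem{SW} D.~Slepian and J.~K.~Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~19, 1973.

\bibitem{Wyner} A.~D.~Wyner, ``On source coding with side information at the decoder,'' \emph{IEEE Trans. Inform. Theory}, vol.~21, 1975.

\bibitem{AK} R.~Ahlswede and J.~K\"orner, ``Source coding with side information and a converse for degraded broadcast channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~21, 1975.

\bibitem{BY} T.~Berger and R.~W.~Yeung, ``Multiterminal source encoding with one distortion criterion,'' \emph{IEEE Trans. Inform. Theory}, vol.~35, 1989.

\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~25, 1979.

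\bibitem{KP} D.~Krithivasan and S.~S.~Pradhan, ``Distributed source coding using abelian group codes,'' arXiv:0808.2659, 2008.

\bibitem{WKA} A.~B.~Wagner, B.~G.~Kelly and Y.~Altu\u{g}, ``Distributed rate-distortion with common components,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, 2011.

\bibitem{SP} F.~Shirani and S.~S.~Pradhan, ``A new achievable rate-distortion region for distributed source coding,'' arXiv:1906.08810, 2019.

\bibitem{DR} N.~Das and B.~K.~Rai, ``On the message dimensions of vector linearly solvable networks,'' \emph{IEEE Commun. Lett.}, vol.~20, 2016.

\bibitem{KY} L.~K\"uhne and G.~Yashfe, ``Representability of matroids by $c$-arrangements is undecidable,'' \emph{Israel J. Math.}, vol.~252, 2022.

\bibitem{Li2} C.~T.~Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inform. Theory}, vol.~69, 2023.

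\bibitem{Li1} C.~T.~Li, ``The undecidability of network coding with some fixed-size messages and edges,'' arXiv:2109.08991, 2021.

\bibitem{RBerger} R.~Berger, ``The undecidability of the domino problem,'' \emph{Mem. Amer. Math. Soc.}, no.~66, 1966.

\bibitem{GK} Yu.~Sh.~Gurevich and I.~O.~Koryakov, ``Remarks on Berger's paper on the domino problem,'' \emph{Siberian Math. J.}, vol.~13, 1972.

\bibitem{dB} N.~G.~de Bruijn, ``On number systems,'' \emph{Nieuw Arch. Wisk.} (3), vol.~4, 1956.

\bibitem{HT} M.~Hayashi and V.~Y.~F.~Tan, ``Equivocations, exponents, and second-order coding rates under various R\'enyi information measures,'' \emph{IEEE Trans. Inform. Theory}, vol.~63, 2017.

\bibitem{Esseen} C.-G.~Esseen, ``On mean central limit theorems,'' \emph{Kungl. Tekn. H\"ogsk. Handl. Stockholm}, no.~121, 1958.

\end{thebibliography}

\end{document}
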